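\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern}

\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\ppi}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

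\title{\bfseries Lévy Langevin Monte Carlo converges\\ for every Lévy noise on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Lévy Langevin Monte Carlo samples from a distribution $\ppi$ by means of a stochastic differential equation with additive Lévy noise. We prove that, on the real line, the method converges for every non-deterministic Lévy process. The equation has a unique strong solution, $\ppi$ is its only invariant distribution, and the law of the solution tends to $\ppi$ in total variation from every starting point. The target density has to be bounded, and locally bounded away from zero. It may be merely measurable if the noise has bounded variation, and is locally Lipschitz otherwise. No tail or moment condition is imposed. The same holds on the half-line with a subordinator as noise. We also give an explicit exponential rate under a conductance condition.
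\end{abstract}

\section{Introduction}

A common way to sample from a distribution $\ppi(\dd x)=\pi(x)\dd x$ is to run a Markov process whose law approaches $\ppi$. Langevin Monte Carlo uses a diffusion whose drift is the logarithmic derivative of $\pi$. It therefore needs a smooth density, and it is slow when the tails are heavy \cite{RT}. Building on \cite{EK,Sim}, Oechsler \cite{Oe} replaces the Brownian motion by a real Lévy process $L$ and considers the stochastic differential equation (\textsc{sde})
\begin{equation}\label{sde}
\dd X_t=\phi(X_t)\,\dd t+\dd L_t .
\end{equation}
He gives an explicit drift $\phi$ for which $\ppi$ is infinitesimally invariant, and calls the resulting method \emph{Lévy Langevin Monte Carlo}. Infinitesimal invariance alone does not justify the method, and the following question remains.

\medskip\noindent
\textit{For which $\ppi$ and $L$ does \eqref{sde}, with this drift, have a unique solution whose law converges to $\ppi$?}
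\medskip

The main theorem of \cite{Oe}, Theorem 3.4, proves positive Harris recurrence and identifies $\ppi$ as the unique invariant distribution in one setting. The target lives on $(0,\infty)$, is piecewise weakly differentiable, satisfies $\pi(x)\sim C\ee^{-\alpha x}$ at infinity, and obeys a condition at $0$. The noise is compound Poisson with positive jumps of finite mean. In addition, either $\pi$ is piecewise Lipschitz or the jump sizes lie in a compact subset of $(0,\infty)$. Convergence is obtained if the jump law also has an absolutely continuous part that charges every interval \cite[Lemma 3.6]{Oe}.

The closest later result is due to Behme and Lütke Schwienhorst \cite[Theorem 2.2]{BL}. They keep the half-line, the compound Poisson noise and the piecewise Lipschitz density. For a jump law with bounded density and full support, they prove exponential ergodicity for heavy-tailed targets under a condition linking the two tails. Huang, Majka and Wang \cite{HMW} treat symmetric stable noise, in any dimension, for smooth targets under tail conditions. The recent papers that allow general jump measures assume the properties in question. Well-posedness and existence of an invariant law are hypotheses in \cite{KMS}, and well-posedness and Harris recurrence are hypotheses in \cite[Theorem 3.3]{LLHZ}.

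We show that in dimension one the method converges for every Lévy noise and all tails. Jumps may go in both directions, be infinitely many, have no moments, or lie on a lattice. When $L$ has bounded variation, $\pi$ need not be continuous anywhere. This provides four of the extensions proposed in \cite[Section 5]{Oe}: heavy-tailed jumps, subordinators, targets with full support, and targets with arbitrary tails.

Section \ref{sec:prel} collects notation and known facts. Section \ref{sec:main} states the main theorem and a quantitative complement, followed by examples. The proofs are in Section \ref{sec:proof}, and Section \ref{sec:out} lists what remains open.

Our method rests on one observation: the distribution function of $\ppi$ is a martingale along the time reversal of \eqref{sde}. The reversed equation describes the dual process of Siegmund \cite{Sie}, whose pathwise form for storage processes is due to Asmussen and Schock Petersen \cite{AS}; see \cite{CV} for a recent use of such duals to bound the distance to stationarity. That a non-constant drift can make a jump process absolutely continuous is an idea of Nourdin and Simon \cite{NS} and Kulik \cite{Ku}. They work with differentiable drifts, so we need a different proof. The derivation of a conductance bound from a concave function of a dual martingale follows Morris and Peres \cite{MP}.

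\section{Preliminaries}\label{sec:prel}

All filtrations satisfy the usual conditions. Null sets in $\R$ are Borel sets of Lebesgue measure zero, and $\|\nu\|_\TV$ is the total mass of $|\nu|$. The constant $C$ may change from line to line.

\paragraph{Lévy processes}
Let $L$ be a real Lévy process with triplet $(\gamma,\sigma^2,\Pi)$, where $\sigma^2>0$ or $\Pi\neq0$. We say that $L$ is of
\begin{itemize}
\item \emph{type I} if $\sigma^2=0$ and $\int(1\wedge|z|)\Pi(\dd z)<\infty$, that is, if $L$ has bounded variation;
\item \emph{type II} if $\sigma^2=0$ and $\int(1\wedge|z|)\Pi(\dd z)=\infty$;
\item \emph{type III} if $\sigma^2>0$.
\end{itemize}
The generator of $-L$ is
\[
\hL f(x)=-\gamma f'(x)+\tfrac12\sigma^2f''(x)+\int\big(f(x-z)-f(x)+zf'(x)\one_{\{|z|<1\}}\big)\Pi(\dd z).
\]
A linear drift in $L$ will cancel in \eqref{sde}. For type I we therefore assume that $L$ is the sum of its jumps, so that $\hL f(x)=\int(f(x-z)-f(x))\Pi(\dd z)$.

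\paragraph{Paths of bounded variation}
Let $\cV$ be the class of functions $\xi_r=\xi_0+\int_0^r\dot\xi_s\dd s+\sum_{s\le r}\Delta\xi_s$ on a compact time interval, with $\dot\xi$ integrable and absolutely summable jumps. If $g$ is a bounded Borel function on an interval containing the range of $\xi\in\cV$, and $G$ is a primitive of $g$, then
\begin{equation}\label{chain}
G(\xi_r)=G(\xi_0)+\int_0^rg(\xi_s)\dot\xi_s\,\dd s+\sum_{s\le r}\big(G(\xi_s)-G(\xi_{s-})\big).
\end{equation}
For continuous $g$ this is the usual change of variables. The general case follows by the monotone class theorem, since \eqref{chain} is stable under bounded pointwise limits in $g$. Taking $g=\one_N$ with $N$ a null set gives
\begin{equation}\label{null}
\dot\xi_s=0\quad\text{for almost every $s$ with }\xi_s\in N.
\end{equation}

\paragraph{Invariant distributions and Harris recurrence}
Let $X$ be a càdlàg Markov process with transition kernels $P_t$. A distribution $\ppi$ is \emph{invariant} if $\ppi P_t=\ppi$ for all $t$, and \emph{limiting} if $\|P_t(x,\cdot)-\ppi\|_\TV\to0$ for every $x$. The process is \emph{positive Harris recurrent} if it has an invariant distribution $\ppi$ and, from every starting point, almost surely hits each set $B$ with $\ppi(B)>0$. We use the following standard fact.

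\begin{lemma}\label{lem:01}
If $\liminf_{t\to\infty}P_t(x,B)\ge c>0$ for all $x$, then $\int_0^\infty\one_B(X_s)\dd s=\infty$ $\PP^x$-almost surely for all $x$.
\end{lemma}

\begin{proof}
Call this event $A$. By Fatou's lemma, $c\le\EE^x\limsup_{t}t^{-1}\int_0^t\one_B(X_s)\dd s\le\PP^x(A)$. Hence $\PP^x(A\mid\cF_t)=\PP^{X_t}(A)\ge c$, and the left side tends to $\one_A$.
\end{proof}

\paragraph{Cited results}
We use Itô's formula for functions with a Lipschitz derivative and Tanaka's formula \cite[Section IV.7]{Pr}, the measurable projection and optional section theorems \cite{DM}, and the following two theorems.
\begin{enumerate}
\item[\textbf{(D)}] \cite[Theorem 1.1]{Da} Let $b:[0,t]\times\R\to\R$ be bounded and Borel. For almost every Brownian path $B$, the equation $w_r=\int_0^rb(s,w_s)\dd s+B_r$ has exactly one continuous solution on $[0,t]$.
\item[\textbf{(MT)}] \cite[Proposition 6.2.8, Theorem 15.0.1]{MT} Let $P$ be a weakly continuous, Lebesgue-irreducible, aperiodic Markov kernel on an open interval, with invariant distribution $\ppi$. If $PV\le V/2+b\one_K$ for a finite function $V\ge1$, a constant $b$ and a compact set $K$, then $\|P^n(x,\cdot)-\ppi\|_\TV\le CV(x)q^n$ for some $q<1$.
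\end{enumerate}

\section{Lévy Langevin Monte Carlo}\label{sec:main}

Let $\cE=\R$ or $\cE=(0,\infty)$. Let $\ppi$ be a distribution on $\cE$ with Borel density $\pi:\cE\to(0,\infty)$ and distribution function $F:\R\to[0,1]$. We assume throughout:
\begin{enumerate}
\item[\textbf{(A1)}] $\pi$ and $1/\pi$ are bounded on compact subsets of $\cE$.
\item[\textbf{(A2)}] If $\cE=\R$, then $\pi$ is bounded. If $\cE=(0,\infty)$, then $L$ is a subordinator, and either $\Pi$ is finite or $\pi$ is bounded near $0$.
\item[\textbf{(A3)}] If $L$ has unbounded variation, then $\pi$ is locally Lipschitz.
\end{enumerate}
On $\cE$ define
\begin{equation}\label{drift}
J:=\hL F,\qquad \phi:=J/\pi,
\end{equation}
with $\pi':=0$ where the derivative does not exist, and put $\phi:=0$ outside $\cE$. By Fubini's theorem this is the drift of \cite[Theorem 3.1]{Oe}. For example, if $L$ is a subordinator, then $J(x)=-\int_0^\infty\Pi(z,\infty)\pi(x-z)\dd z<0$. The function $\phi$ is locally bounded on $\cE$. By dominated convergence, $J$ is continuous for types I and II, and so $\phi$ is continuous for type II.

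\subsection{Invariant and limiting distributions}

\begin{theorem}\label{thm:main}
Let $L$ be any non-deterministic Lévy process, assume \textbf{\textup{(A1)}}--\textbf{\textup{(A3)}}, and let $\phi$ be given by \eqref{drift}.
\begin{enumerate}
\item For each $x\in\cE$, \eqref{sde} has a strong solution $X^x$ on $[0,\infty)$ that starts in $x$ and stays in $\cE$. Almost surely it is the only càdlàg solution from $x$, adapted or not. These solutions form a strong Markov process $X$, and $x\mapsto P_t(x,\cdot)$ is weakly continuous.
\item $\ppi$ is the unique invariant distribution of $X$.
\item $\ppi$ is limiting for $X$, and $X$ is positive Harris recurrent.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of \cite{Oe,BL}, compound Poisson noise on the half-line, only \textbf{(A1)} is left. Its upper bound follows from the piecewise regularity assumed in those papers. Its lower bound is used in the proof of \cite[Theorem 3.4]{Oe} and is a stated hypothesis in \cite{BL}. All their other conditions on $\pi$ and on the jump law can thus be dropped, for invariance and for convergence. Example \ref{ex:spike} shows that the upper bound in \textbf{(A1)} cannot be omitted from Theorem \ref{thm:main}.
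\end{remark}

\subsection{Rates of convergence}

Put $\Psi(u):=\sqrt{u(1-u)}$. For a finite non-zero measure $\Pi_0\le\Pi$ define the \emph{conductance}
\begin{equation}\label{cond}
h(\Pi_0):=\inf_{y\in\cE}\frac{\int|F(y-z)-F(y)|\,\Pi_0(\dd z)}{F(y)(1-F(y))}.
\end{equation}
The numerator is the stationary rate at which jumps drawn from $\Pi_0$ cross the level $y$.

\begin{theorem}\label{thm:rate}
In the setting of Theorem \ref{thm:main} the following hold.
\begin{enumerate}
\item Suppose $h:=h(\Pi_0)>0$, and put $\lambda:=\Pi_0(\R)$ and $\kappa:=h^2/(8\lambda+4h)$. Then for all $x,y\in\cE$ and $t\ge0$,
\begin{equation}\label{kolm}
\big|\PP^x(X_t\le y)-F(y)\big|\le\ee^{-\kappa t}\,\frac{\Psi(F(y))}{\Psi(F(x))}.
\end{equation}
Moreover, there are $C,c>0$ with $\|P_t(x,\cdot)-\ppi\|_\TV\le C\ee^{-ct}\Psi(F(x))^{-1/2}$ for all $x$ and $t$.
\item Conversely, if $L$ is compound Poisson and \eqref{kolm} holds with $C\ee^{-ct}$ in place of $\ee^{-\kappa t}$ for some $C,c>0$, then $h(\Pi)>0$.
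\end{enumerate}
\end{theorem}

\subsection{Examples}

The quotient in \eqref{cond} is continuous and positive, so positivity of $h$ depends only on its behaviour at the ends of $\cE$. On the half-line its lower limit at $0$ is at least $\Pi_0(\R)$, by Fatou's lemma. We discuss the end $+\infty$; the end $-\infty$ is symmetric.

\begin{example}[light tails]
Suppose $\limsup_{y\to\infty}(1-F(y+a))/(1-F(y))<1$ for every $a>0$. By Fatou's lemma the quotient has a positive lower limit at $+\infty$, whatever $\Pi_0$ is. This applies to Gaussian tails and to the tails $\pi(x)\sim C\ee^{-\alpha x}$ of \cite{Oe}. In the setting of \cite[Theorem 3.4]{Oe}, convergence in total variation is therefore always exponential, even if $L$ is a Poisson process.
\end{example}

\begin{example}[heavy tails]
For $y>0$ the numerator in \eqref{cond} is at least $\Pi_0(y,\infty)(F(y)-F(0))$. It thus suffices that $1-F(y)=O(\Pi(y,\infty))$. This covers the pairs in \cite[Examples 2.4--2.6]{BL}, and needs no smoothness of target or jump law. It also covers symmetric $\alpha$-stable noise whenever both tail probabilities of $\ppi$ are $O(|y|^{-\alpha})$. On the half-line, a jump law with $\Pi(\R)=1$ and $\Pi(y,\infty)\ge1-F(y)$ for all $y$ gives $h\ge1$. Then \eqref{kolm} holds with rate $1/12$, whatever the target.
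\end{example}

\begin{example}[an unbounded density]\label{ex:spike}
Let $\cE=(0,\infty)$, $0<\beta<\alpha<1$, and let $L$ be the subordinator with $\Pi(z,\infty)=z^{-\alpha}$. Let $\pi(x)=c(x-1)^{\beta-1}$ on $(1,2)$, with $\pi$ bounded elsewhere and $1/\pi$ locally bounded. We show that a second density has the same drift, so that Theorem \ref{thm:main} cannot hold for both.

Consider the Markov kernel $K(w,\dd v)=|J(w)|^{-1}(w-v)^{-\alpha}\pi(v)\one_{(0,w)}(v)\dd v$. For $w\in(1,2)$ we have $|J(w)|\ge c\,\mathrm B(\beta,1-\alpha)(w-1)^{\beta-\alpha}$, where $\mathrm B$ is the beta function. Hence
\[
K(w,(0,1])\le C(w-1)^{\alpha-\beta},\qquad
\int_{(1,w)}(v-1)^{\alpha-\beta}K(w,\dd v)\le q\,(w-1)^{\alpha-\beta},
\]
with $q=\mathrm B(\alpha,1-\alpha)/\mathrm B(\beta,1-\alpha)<1$. Let $g(w)$ be the probability that the chain with kernel $K$ started in $w$ never visits $(0,1]$. Then $g=Kg$, $g=0$ on $(0,1]$, and $g(w)\ge1-C(w-1)^{\alpha-\beta}/(1-q)$ on $(1,2)$. So the density proportional to $(1+g)\pi$ defines a distribution different from $\ppi$. The identity $K(1+g)=1+g$ says that its drift \eqref{drift} is again $\phi$.

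Since $\pi\in L^p$ for $1\le p<1/(1-\beta)$, no $L^p$ condition with $p<\infty$ can replace local boundedness.
\end{example}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:rate}}\label{sec:proof}

Fix bounded open intervals $O_n\uparrow\cE$ with $\overline{O_n}\subset O_{n+1}$. Fix also continuous functions $\theta_n$ with compact support in $\cE$ and $\theta_n=1$ on $O_n$. Let $\widehat L$ be a Lévy process with the law of $-L$.

For a drift $b$ and a càdlàg path $Z$, a \emph{solution for $(b,Z)$} is a càdlàg function $\xi$ with $\dd\xi_r=b(\xi_r)\dd r+\dd Z_r$ in the integral sense. No adaptedness is required. For bounded $b$ the functions $\xi-Z$ are Lipschitz. It follows that the maximum and the minimum of two solutions are solutions. One may also switch from one solution to another at a time when they meet.

A \emph{forward path} is a solution for $(\phi,L)$ on a compact time interval whose range is relatively compact in $\cE$. A \emph{backward path} is the same for $(-\phi,\widehat L)$. For fixed $t$ we may take
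\begin{equation}\label{rev}
\widehat L_r=L_{(t-r)-}-L_{t-},\qquad 0\le r\le t,
\end{equation}
where a left limit at time $0$ means the value at $0$. If $\xi$ is a forward path on $[0,s]$ with $s\le t$, then $\widehat\xi_r:=\xi_{(t-r)-}$ is a backward path on $[t-s,t]$.

Call a bounded Borel function $f$ on $\R$ \emph{admissible} if on $\cE$ it is locally Lipschitz (type I) or has a locally Lipschitz derivative (types II and III). Put $\hA f:=-\phi f'+\hL f$. Let $Y$ be an adapted solution for $(-\phi,\widehat L)$ up to its exit time $\tau$ from an open interval that is relatively compact in $\cE$. By \eqref{chain} or Itô's formula,
\begin{equation}\label{dynkin}
f(Y_{r\wedge\tau})-\int_0^{r\wedge\tau}\hA f(Y_s)\,\dd s\quad\text{is a martingale.}
\end{equation}
The function $F$ is admissible, and the definition \eqref{drift} says precisely that
\begin{equation}\label{harm}
\hA F=0\quad\text{on }\cE .
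\end{equation}

\subsubsection*{Proof of Theorem \ref{thm:main} (i): Existence and uniqueness}

\begin{lemma}[Extremal solutions]\label{lem:ext}
Let $(b,Z)$ be $(\theta_n\phi,L)$ or $(-\theta_n\phi,\widehat L)$, and let $x\in\R$. There are adapted solutions $\underline\xi\le\overline\xi$ on $[0,\infty)$ from $x$ such that, almost surely, every solution from $x$ on any interval $[0,s]$ lies between them. For type III they coincide. For types I and II, uniform limits of solutions are solutions.
\end{lemma}

\begin{proof}
The drift $b$ is bounded. For type III, condition on the non-Gaussian part of $Z$, subtract it from $\xi$, and apply \textbf{(D)}. This gives exactly one solution on every $[0,s]$, almost surely.

For the other types fix a path of $Z$. If $b$ is continuous, as it is for type II, then $\xi-Z$ has to solve an ordinary differential equation of Carathéodory type. So global solutions exist from every initial time and point, and uniform limits of solutions are solutions.

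We prove the same two facts for type I. Write $b=j/p$, where $j=\pm\theta_nJ$ is bounded and continuous, and $p$ equals $\pi$ on the support of $\theta_n$ and $1$ elsewhere. By \textbf{(A1)}, $p$ lies between two positive constants. Let $p_k$ obey the same bounds and tend to $p$ in $L^1_{\rm loc}$, and let $G_k,G$ be the primitives that vanish at $0$. Suppose that solutions $\xi^k$ for $(j/p_k,Z)$ converge locally uniformly to $\xi$. By \eqref{chain},
\[
G_k(\xi^k_r)=G_k(\xi^k_0)+\int_0^rj(\xi^k_s)\,\dd s+\sum_{s\le r}\big(G_k(\xi^k_s)-G_k(\xi^k_{s-})\big).
\]
The summands are bounded by $C|\Delta Z_s|$, so the identity passes to $G$ and $\xi$. As $\xi-Z$ is Lipschitz, $\xi\in\cV$. Comparison with \eqref{chain} gives $p(\xi_s)\dot\xi_s=j(\xi_s)$ for almost all $s$, so $\xi$ is a solution for $(b,Z)$. The choice $p_k=p$ gives closedness. Mollifications $p_k$ and the Arzelà--Ascoli theorem give existence.

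For types I and II, the functions $\xi-Z$ with $\xi$ a solution from $x$ thus form a non-empty compact subset of $C[0,\infty)$ that is stable under maxima and minima. Finite maxima and minima of a dense sequence converge to a greatest and a least element. Every solution on $[0,s]$ extends to $[0,\infty)$ and so lies between the corresponding solutions $\underline\xi$ and $\overline\xi$.

For all three types, $\{\overline\xi_s\ge a\}$ is, up to an event of probability zero, the projection of the $\cF_s\otimes\mathcal B(C[0,s])$-measurable set of all $(\omega,w)$ such that $w+Z(\omega)$ is a solution from $x$ on $[0,s]$ with final value at least $a$. Hence $\overline\xi$ is adapted, and likewise $\underline\xi$.
\end{proof}

\begin{lemma}[The dual process]\label{lem:dual}
For $y\in\cE$ there are an adapted process $Y=Y^y$ in $[\inf\cE,\infty]$ with $Y_0=y$ and a stopping time $\zeta$ with the following properties.
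\begin{enumerate}
\item[\textup{(a)}] $Y$ is a backward path on $[0,s]$ for each $s<\zeta$. From time $\zeta$ on it rests at an endpoint of $\cE$.
\item[\textup{(b)}] $M:=F(Y)$ is a martingale, and $M_\infty\in\{0,1\}$ almost surely.
\item[\textup{(c)}] Almost surely, every backward path $\xi$ on an interval $[0,s]$ with $\xi_0\le y$ satisfies $\xi\le Y$ on $[0,s]$. The same holds with both inequalities reversed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\in O_n$. Let $\underline Y\le\overline Y$ be the extremal solutions for $(-\theta_n\phi,\widehat L)$ from $y$, and let $\tau_n$ be the first time at which one of them leaves $O_n$. By \eqref{dynkin} and \eqref{harm}, $F(\underline Y_{r\wedge\tau_n})\le F(\overline Y_{r\wedge\tau_n})$ are martingales with the same mean. They are therefore equal. Since $F$ is strictly increasing on $\cE$ and $\overline Y-\underline Y$ is continuous, $\underline Y=\overline Y$ on $[0,\tau_n]$.

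Call this stopped process $Y^n$. By extremality the $Y^n$ are consistent, and they define $Y$ on $[0,\zeta)$, where $\zeta:=\lim\tau_n$. A backward path from $y$ stays in some $O_n$, so it ends before $\tau_n$ and coincides with $Y$.

For fixed $r$, the sequence $(F(Y^n_r))_n$ is a bounded martingale. Its limit $M_r$ is a martingale in $r$, and it equals $F(Y_r)$ for $r<\zeta$. For $r\ge\zeta$ it equals $\lim_nF(Y^n_{\tau_n})$, which lies in $\{0,1\}$ because $Y^n_{\tau_n}\notin O_n$. For such $r$ let $Y_r$ be the corresponding endpoint of $\cE$. This gives (a) and the martingale property.

By \eqref{harm},
\[
\hA(F^2)(v)=\sigma^2\pi(v)^2+\int(F(v-z)-F(v))^2\,\Pi(\dd z),
\]
which is continuous and positive on $\cE$. By \eqref{dynkin}, $\EE\int_0^\zeta\hA(F^2)(Y_s)\dd s\le1$. Hence $Y_r$ cannot converge to a point of $\cE$ as $r\to\infty$. Since $M$ converges, (b) follows.

Let $\xi$ be as in (c). On compact intervals before $\zeta$, $\xi\vee Y$ is a backward path from $y$ and so equals $Y$. If $\zeta\le s$, then $\xi_{\tau_n}\le Y^n_{\tau_n}$ by continuity of the difference. Thus $M_\zeta\ge\inf_rF(\xi_r)>0$, and $Y=\infty$ from time $\zeta$ on. The reversed statement is proved in the same way.
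\end{proof}

\begin{lemma}[No explosion]\label{lem:expl}
Let $x\in\cE$ and $t>0$. Almost surely there is $n$ such that every forward path from $x$ on an interval $[0,s]$ with $s\le t$ stays in $O_n$.
\end{lemma}

\begin{proof}
Let $\cE=\R$. By reflection it suffices to bound the paths from above. For $k\in\N$ put $R=x+1+k$. Let $\chi$ be $1$ on $(-\infty,x+1]$, $0$ on $[R,\infty)$ and linear in between. The function $W(y):=\int_y^\infty\chi(v)\pi(v)\dd v$ is admissible. By \eqref{harm} we may add $\chi(y)F$ to $W$ when computing $\hA W(y)$. This removes the first derivative at $y$ and gives
\begin{align*}
\hA W(y)&=\tfrac12\sigma^2|\chi'(y)|\pi(y)+\int\!\!\int_y^{y-z}(\chi(y)-\chi(v))\pi(v)\,\dd v\,\Pi(\dd z)\\
&\le\frac{\sigma^2\|\pi\|_\infty}{2k}+\int\Big(1\wedge\frac{\|\pi\|_\infty z^2}{k}\Big)\Pi(\dd z)=:\varepsilon_k .
\end{align*}
For type III this holds outside a null set, in which solutions spend no time. By dominated convergence, $\varepsilon_k\to0$.

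Take $\widehat L$ as in \eqref{rev}. Let $U$ start in $R$ and move as the dual process. Reset it to $R$ whenever it enters $[R+1,\infty)$, and stop it at the time $\beta$ at which it enters $(-\infty,x]$. The successive attempts to leave $(x,R+1)$ from $R$ have independent, identically distributed, positive durations, so resets do not accumulate. They do not change $W(U)$. Hence \eqref{dynkin} gives $\EE W(U_{t\wedge\beta})\le\varepsilon_kt$, and so
\[
\PP(\beta\le t)\le\frac{\varepsilon_kt}{F(x+1)-F(x)}\longrightarrow0\qquad(k\to\infty).
\]

We claim that on $\{\beta>t\}$ no forward path $\xi$ from $x$ has $\xi_s>R+1$ for some $s\le t$. Otherwise consider $d=\widehat\xi-U$ on $[t-s,t]$. Apart from resets, $\widehat\xi$ and $U$ have the same jumps, so $d$ has no negative jumps. For the same reason $d_{t-s}\ge\xi_s-U_{(t-s)-}>0$, while $d_t=x-U_t<0$. So there is $r_0<t$ with $d_{r_0}=0$ and $d<0$ on $(r_0,t]$.

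Follow $U$ from its last reset up to time $r_0$ (or from time $0$ if there was none), and follow $\widehat\xi$ after $r_0$. This is a backward path from $R$ that differs from $U$ immediately after $r_0$. That contradicts Lemma \ref{lem:dual} (c), which applies after each reset by the strong Markov property of $\widehat L$. The claim follows, and we let $k\to\infty$.

Now let $\cE=(0,\infty)$. Since $\phi<0$, forward paths are bounded by $x+L_t$. For $0<w<x$ put $W:=(F-F(w))^+$. Then $\hA W=0$ on $(0,w]$, and for $y>w$ we get from \eqref{harm} that
\[
\hA W(y)=\int(F(w)-F(y-z))^+\,\Pi(\dd z)\le|J(w)|.
\]
By \textbf{(A2)}, either $|J(w)|\le\Pi(\R)F(w)$ or $|J(w)|\le C\int(z\wedge w)\Pi(\dd z)$ for small $w$. Thus $J(w)\to0$ as $w\downarrow0$. Start $U$ in $w$, reset it to $w$ on entering $(-\infty,w/2]$, and stop it at the time $\beta$ at which it enters $[x,\infty)$. Then $\PP(\beta\le t)\le t|J(w)|/(F(x)-F(w))$. The mirror image of the argument above shows that on $\{\beta>t\}$ all forward paths stay in $[w/2,\infty)$. Let $w\downarrow0$.
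\end{proof}

\begin{lemma}[No sticking]\label{lem:stick}
Let $L$ be of type I or II, and assume $\Pi(\R)=\infty$ if $\cE=\R$. For all $x,y\in\cE$, the process $Y^y$ almost surely spends zero time in $x$.
\end{lemma}

\begin{proof}
It suffices to consider $Y$ on $[0,t\wedge\tau_n]$, with $x,y\in O_n$.

For type II, Tanaka's formula for $Y$ and $-Y$ shows that $\sum_{s}\one_{\{Y_{s-}=x\}}(1\wedge|\Delta Y_s|)$ is finite. This increasing process has bounded jumps, so its compensator
$\int\one_{\{Y_s=x\}}\dd s\cdot\int(1\wedge|z|)\Pi(\dd z)$
is finite too. The second factor is infinite, so the first vanishes.

For type I with $J(x)\neq0$, use \eqref{null} with $N=\{x\}$. This covers $\cE=(0,\infty)$.

There remains type I with $\cE=\R$, $\Pi(\R)=\infty$ and $J(x)=0$. Here
\begin{equation}\label{Jmod}
|J(v)-J(x)|\le2\|\pi\|_\infty\int\big(|z|\wedge|v-x|\big)\Pi(\dd z).
\end{equation}
Put $f_\delta(v):=(1-|v-x|/\delta)^+$ and $a_\delta:=\int(1\wedge|z|/\delta)\Pi(\dd z)$, so that $a_\delta\to\infty$ as $\delta\downarrow0$. We have $|\hL f_\delta|\le a_\delta$, and \eqref{Jmod} gives $|\phi f_\delta'|\le Ca_\delta$ for $\delta\le1$. Further, $\hA f_\delta(x)=-a_\delta$, while $\hA f_\delta(v)$ stays bounded for each fixed $v\ne x$. So $\hA f_\delta/a_\delta\to-\one_{\{x\}}$ boundedly and pointwise. By \eqref{dynkin}, $|\EE\int_0^{t\wedge\tau_n}\hA f_\delta(Y_s)\dd s|\le1$. Divide by $a_\delta$ and let $\delta\downarrow0$.
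\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Let $x\in O_n$. A solution from $x$ for $(\phi,L)$ or $(\theta_n\phi,L)$ is a forward path up to and including its exit time from $O_n$. By Lemma \ref{lem:expl}, almost surely no such solution exits by time $t$ once $n$ is large. The two equations then have the same solutions on $[0,t]$. Letting $n\to\infty$ in Lemma \ref{lem:ext} gives adapted global solutions $\underline X\le\overline X$ of \eqref{sde} in $\cE$ that enclose all solutions from $x$.

Fix $t$ and $y$, and let $Y^y$ be driven by \eqref{rev}. Almost surely $L$ does not jump at $t$. So Lemma \ref{lem:dual} (c) shows that every forward path $\xi$ from $x$ on $[0,t]$ satisfies
\begin{equation}\label{cross}
\xi_t\le y\ \Longrightarrow\ x\le Y^y_t,\qquad\qquad \xi_t\ge y\ \Longrightarrow\ x\ge Y^y_t .
\end{equation}
In particular $\PP(\underline X_t\le y\le\overline X_t)\le\PP(Y^y_t=x)$. In the cases of Lemma \ref{lem:stick}, for almost every $t$ the right side vanishes for all rational $y\in\cE$. As $\overline X-\underline X$ is continuous, $\underline X=\overline X$.

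For type III this equality is part of Lemma \ref{lem:ext}. In the remaining case $L$ is compound Poisson and $\cE=\R$. Then $J$ is Lipschitz, because \eqref{Jmod} holds for all $v$ and $x$. Between jumps, $u=F(\xi)$ solves $\dot u=J(F^{-1}(u))$ by \eqref{chain}. The right side is locally Lipschitz, which gives uniqueness.

If $x\le x'$, then $X^x\vee X^{x'}$ is a solution from $x'$, so $X^x\le X^{x'}$. In particular the kernels $P_t$ are Borel in $x$. The strong Markov property follows as usual from strong existence, uniqueness and the strong Markov property of $L$. From \eqref{cross} we obtain the duality
\begin{equation}\label{dual}
\PP\big(M_t>F(x)\big)\le\PP^x(X_t\le y)\le\PP\big(M_t\ge F(x)\big),\qquad M=F(Y^y).
\end{equation}

It remains to prove weak continuity. For types I and II let $x_k\to x$. By monotonicity the paths $X^{x_k}$ on $[0,t]$ lie in a common $O_n$. The Arzelà--Ascoli theorem, Lemma \ref{lem:ext} and uniqueness show that they converge uniformly to $X^x$. For type III, Girsanov's theorem for the truncated equations shows that $Y^y_t$ has no atoms in $\cE$ when $t>0$. So \eqref{dual} makes $\PP^x(X_t\le y)$ continuous in $x$.
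\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main} (ii): The invariant distribution}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Under $\ppi(\dd x)$ the variable $F(x)$ is uniform on $(0,1)$. Integrating \eqref{dual} therefore gives $\PP^{\ppi}(X_t\le y)=\EE M_t=F(y)$, so $\ppi$ is invariant. By Lemma \ref{lem:dual} (b), both bounds in \eqref{dual} tend to $\PP(M_\infty=1)=F(y)$. Thus
\begin{equation}\label{weak}
P_t(x,\cdot)\to\ppi\quad\text{weakly, for every }x\in\cE.
\end{equation}
By dominated convergence the same holds from every initial distribution. Hence there is no other invariant distribution.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main} (iii): Convergence in total variation}

The law of $L_t$ may be singular for every $t$. We show that the law of $X_t$ is smoothed by any jump that changes the value of the drift. For types I and II put
\[
\rho:=\inf\{s>0:\phi(X_s)\neq\phi(X_{s-})\},
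\]
and for type III put $\rho:=0$.

\begin{lemma}\label{lem:jump}
$\PP^x(\rho<\infty)=1$ for every $x\in\cE$.
\end{lemma}

\begin{proof}
Let $L$ be of type I or II. Let $z\ne0$, with $z>0$ on the half-line. Suppose that $\phi(w+z)=\phi(w)$ for almost all $w\in\cE$. Adding $z$ to the stationary solution would then give another stationary solution, contrary to part (ii).

Choose $\delta>0$ with $\Pi(|z|>\delta)>0$. By the above and Fubini's theorem, the bounded function
\[
f(w):=\Pi\{z:|z|>\delta,\ \phi(w+z)\neq\phi(w)\}
\]
has $\int f\dd\ppi>0$. By the compensation formula, $\EE^x\int_0^\rho f(X_s)\dd s\le1$. It thus suffices to show that $A:=\{\int_0^\infty f(X_s)\dd s=\infty\}$ has probability one. By \eqref{weak} and Lemma \ref{lem:01}, $X$ spends infinite time in every non-empty open subset of $\cE$.

For type II, $\phi$ is continuous, so $f$ is lower semicontinuous. It is then bounded away from zero on some open interval, and $\PP^x(A)=1$.

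For type I, the stationary process is ergodic because the invariant distribution is unique. By the ergodic theorem, $\PP^w(A)=1$ for all $w$ outside a null set $N$. The set $O=\{w\in\cE:J(w)\ne0\}$ is open, and it is non-empty since $f\not\equiv0$. By \eqref{null}, $X$ spends no time in $N\cap O$. Hence
\[
\EE^x\Big[\one_{A^c}\int_0^\infty\one_O(X_s)\,\dd s\Big]=\int_0^\infty\EE^x\big[\one_O(X_s)\,\PP^{X_s}(A^c)\big]\dd s=0,
\]
and again $\PP^x(A)=1$.
\end{proof}

\begin{lemma}\label{lem:smooth}
$\PP^x(X_t\in B,\ \rho<t)=0$ for all $x\in\cE$, $t>0$ and null sets $B$.
\end{lemma}

\begin{proof}
For type III, apply Girsanov's theorem to the truncated equations. For the other types, the strong Markov property at jump times and the compensation formula bound the probability by
\[
\int\Pi(\dd z)\ \EE^x\int_0^t\one_{\{\phi(X_s+z)\neq\phi(X_s)\}}\,P_{t-s}(X_s+z,B)\,\dd s .
\]
We fix $z\ne0$, positive on the half-line, and show that the expectation vanishes.

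\medskip\noindent\emph{Type I.}
Let $\Gamma\in\cV$ be a deterministic path on $[0,t]$ whose range is relatively compact in $\cE$. Let $S$ be the set of continuity points $s\in(0,t)$ of $\Gamma$ with $P_{t-s}(\Gamma_s,B)>0$. We claim that
\begin{equation}\label{tangent}
\dot\Gamma_s=\phi(\Gamma_s)\quad\text{for almost every }s\in S.
\end{equation}
This suffices: apply it to each realization $\Gamma$ of $X+z$, for which $\dot\Gamma_s=\phi(X_s)$.

To prove \eqref{tangent} we count in two ways how often a stationary solution $X'$ crosses $\Gamma$. Put $D:=X'-\Gamma$ and $I_s:=\one_{\{D_s>0\}}$.

First, almost surely $D_s\ne0$ for all $s\in S$. Otherwise the optional section theorem gives a stopping time $T$, finite with positive probability, such that $T\in S$ and $X'_T=\Gamma_T$ when $T<\infty$. This leads to the contradiction
\[
0=\ppi(B)=\PP(X'_t\in B)\ge\EE\big[P_{t-T}(\Gamma_T,B);\,T<\infty\big]>0 .
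\]
Since $\ppi$ has no atoms, the compensation formula shows that $X'$ almost surely never jumps at a time with $D_{s-}=0$. So also $D_{s-}\ne0$ for all $s\in S$.

Second, the distributional derivative $\dd I$ is a measure with finite expected total variation. To see this let $H_\varepsilon(d):=1\wedge(d^+/\varepsilon)$ for $\varepsilon\le1$. For $v$ in the closure of the range of $\Gamma$ and $v'\in\R$,
\[
\EE\big|H_\varepsilon(X'_s-v)-H_\varepsilon(X'_s-v')\big|=\frac1\varepsilon\int_0^\varepsilon|F(v+a)-F(v'+a)|\,\dd a\le C(1\wedge|v-v'|).
\]
By \eqref{chain} and the compensation formula, the expected variation of $H_\varepsilon(D)$ is therefore at most
\[
\int_0^t\frac1\varepsilon\int_{\Gamma_s}^{\Gamma_s+\varepsilon}|J(w)-\pi(w)\dot\Gamma_s|\,\dd w\,\dd s+Ct\int(1\wedge|u|)\,\Pi(\dd u)+C\sum_{s\le t}|\Delta\Gamma_s| .
\]
This is bounded in $\varepsilon$. As $H_\varepsilon(D)\to I$ pointwise, lower semicontinuity of the variation and Fatou's lemma prove the assertion.

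Since $I$ takes only the values $0$ and $1$, the measure $\dd I$ is a finite sum of point masses. By the first step, its mass at $s\in S$ is $\one_{\{D_s>0\}}-\one_{\{D_{s-}>0\}}$, which vanishes unless $X'$ jumps at $s$. For a Borel set $K\subset S$ the compensation formula gives
\[
\EE\,\dd I(K)=\int_K\int\big(F(\Gamma_s)-F(\Gamma_s-u)\big)\Pi(\dd u)\,\dd s=-\int_KJ(\Gamma_s)\,\dd s .
\]
On the other hand, $\EE\,\dd I$ is the distributional derivative of $\EE I_s=1-F(\Gamma_s)$. As $\Gamma$ has no jumps in $K$, \eqref{chain} gives $\EE\,\dd I(K)=-\int_K\pi(\Gamma_s)\dot\Gamma_s\dd s$. Since $K$ is arbitrary, \eqref{tangent} follows.

\medskip\noindent\emph{Type II.}
Here $\cE=\R$ and $\phi$ is continuous. Fix $n,m\in\N$. Choose $\delta\in(0,1]$ such that $|\phi(v)-\phi(v')|\le1/(4n)$ whenever $|v|\le n+|z|$ and $|v-v'|\le3\delta$. Put $T_0:=0$, $T_{k+1}:=\inf\{s>T_k:|X_s-X_{T_k}|\ge\delta\}$, and
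\begin{gather*}
G:=\{s<t\wedge T_m:\ |X_s|\le n,\ |\phi(X_s+z)-\phi(X_s)|\ge1/n\},\\
P^{(n)}_r(w,A):=\PP^w\Big(X_r\in A,\ \sup_{u\le r}|X_u|\le n\Big),\qquad
\nu(A):=\EE^x\int_GP^{(n)}_{t-s}(X_s+z,A)\,\dd s .
\end{gather*}
We show that $\nu([y,y'])\le C(y'-y)$ for $-n\le y<y'\le n$. Then $\nu(B)=0$, and letting first $m$ and then $n$ tend to infinity completes the proof.

Let $Y\le Y'$ be the dual processes from $y$ and $y'$, both driven by \eqref{rev}. Let $\tau$ be the first time at which one of them leaves $(-n-1,n+1)$, and put $\Lambda_r:=\sup_{u\le r\wedge\tau}(Y'_u-Y_u)$. By \textbf{(A2)} and \textbf{(A3)}, $|\pi(v-a)-\pi(v)|\le C(1\wedge|a|)$ for $|v|\le n+1$. Before $\tau$, the predictable quadratic variation of the martingale $F(Y')-F(Y)$ thus has density
\[
\int\Big(\int_{Y_u}^{Y'_u}(\pi(v-a)-\pi(v))\,\dd v\Big)^2\Pi(\dd a)\le C\Lambda_u^2 .
\]
The difference $Y'-Y$ is continuous, and before $\tau$ it is at most $C(F(Y')-F(Y))$. Doob's inequality gives $\EE\Lambda_r^2\le C(y'-y)^2+C\int_0^r\EE\Lambda_u^2\dd u$. By Gronwall's lemma,
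\begin{equation}\label{width}
\EE\Lambda_t\le C(y'-y).
\end{equation}

Suppose that a forward path runs within $[-n,n]$ from $w$ at time $t-r$ to $[y,y']$ at time $t$. By Lemma \ref{lem:dual} (c) its reversal lies between $Y$ and $Y'$ on $[0,r]$. If $\tau\le r$, this forces $\Lambda_r\ge1$. Hence
\[
P^{(n)}_r(w,[y,y'])\le\PP\big(\{\Lambda_r\ge\delta\}\cup\{r<\tau,\ 0\le w-Y_r\le\Lambda_r\}\big).
\]
The event on the right depends only on the increments of $L$ on $[t-r,t]$, so it is independent of $\cF_{t-r}$. With $D_s:=X_s+z-Y_{(t-s)-}$ we obtain
\begin{equation}\label{tube}
\nu([y,y'])\le t\,\PP(\Lambda_t\ge\delta)+\EE\Big[\one_{\{\Lambda_t<\delta\}}\int_G\one_{\{s>t-\tau,\ 0\le D_s\le\Lambda_t\}}\,\dd s\Big].
\end{equation}

For $s>t-\tau$ the noise cancels in $D$. So $D$ is Lipschitz there, with $\dot D_s=\phi(X_s)-\phi(X_s+z-D_s)$. Consider an interval $[T_k,T_{k+1})$ that contains some $s_0\in G$. On it $|X_s-X_{s_0}|\le2\delta$. So whenever $|D_s|\le\delta$, the derivative $\dot D_s$ is within $1/(2n)$ of $\phi(X_{s_0})-\phi(X_{s_0}+z)$. It then has a fixed sign and modulus at least $1/(2n)$.

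If $\Lambda_t<\delta$, formula \eqref{chain} with $g=\one_{[0,\Lambda_t]}$ shows that $D$ spends time at most $2n\Lambda_t$ in $[0,\Lambda_t]$ during this interval. There are at most $m$ such intervals. The right side of \eqref{tube} is therefore at most $(t/\delta+2nm)\EE\Lambda_t$, and \eqref{width} gives the required bound.
\end{proof}

The last step is a variant of the stability theorem for partially integral semigroups of Pichór and Rudnicki \cite{PR}. Here it has a short direct proof.

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
By Lemma \ref{lem:smooth}, $\PP^x(X_t\in\dd y,\rho<t)=q_t(x,y)\ppi(\dd y)$ for a jointly measurable function $q_t$. Let $g$ be a bounded probability density with respect to $\ppi$. By invariance, $(g\ppi)P_u=g_u\ppi$ with $0\le g_u\le\|g\|_\infty$. This bound and \eqref{weak} give $\int(g_u-1)k\,\dd\ppi\to0$ as $u\to\infty$, for every $k\in L^1(\ppi)$. Now
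\[
\|(g\ppi)P_{u+t}-\ppi\|_\TV\le\int\Big|\int(g_u(x)-1)q_t(x,y)\,\ppi(\dd x)\Big|\ppi(\dd y)+\|g\|_\infty\PP^{\ppi}(\rho\ge t).
\]
As $u\to\infty$ the first term vanishes by dominated convergence. As $t\to\infty$ the second vanishes by Lemma \ref{lem:jump}. Bounded densities are dense in $L^1(\ppi)$, so every absolutely continuous initial law converges to $\ppi$ in total variation.

Splitting $P_t(x,\cdot)$ according to whether $\rho<t$ now yields
\[
\limsup_{u\to\infty}\|P_u(x,\cdot)-\ppi\|_\TV\le2\,\PP^x(\rho\ge t),
\]
which tends to $0$ as $t\to\infty$. So $\ppi$ is limiting, and positive Harris recurrence follows from Lemma \ref{lem:01}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:rate}: Exponential convergence}

\begin{proof}[Proof of Theorem \ref{thm:rate} (i)]
For $u\in(0,1)$ and $v\in[0,1]$ put $a:=|u-v|/(u(1-u))$. Since $u(1-v)+v(1-u)\le2u(1-u)+|u-v|$, we have
\begin{align*}
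\frac{\Psi(u)+\Psi'(u)(v-u)-\Psi(v)}{\Psi(u)}
&=\frac{\big(\sqrt{u(1-v)}-\sqrt{v(1-u)}\big)^2}{2u(1-u)}\\
&\ge\frac{(u-v)^2}{4u(1-u)\big(u(1-v)+v(1-u)\big)}\ge\frac{a^2}{8+4a}.
\end{align*}
The last expression is convex and increasing in $a$. Take $u=F(y)$ and $v=F(y-z)$. By \eqref{harm}, concavity of $\Psi$ and Jensen's inequality for $\Pi_0/\lambda$,
\[
\hA(\Psi\circ F)(y)\le-\Psi(F(y))\,\lambda\,\frac{(h/\lambda)^2}{8+4h/\lambda}=-\kappa\,\Psi(F(y)).
\]
As $\Psi(M_t)=0$ for $t\ge\zeta$, \eqref{dynkin} and Fatou's lemma give $\EE\Psi(M_t)\le\ee^{-\kappa t}\Psi(F(y))$.

Put $p=F(x)$. Then $1-u\le\Psi(u)/\Psi(p)$ for $u\ge p$, and $u\le\Psi(u)/\Psi(p)$ for $u\le p$. So both $\one_{\{M_t\ge p\}}$ and $\one_{\{M_t>p\}}$ are within $\Psi(M_t)/\Psi(p)$ of $M_t$. Together with \eqref{dual} and $\EE M_t=F(y)$, this proves \eqref{kolm}.

Let $V:=\Psi(F)^{-1/2}\ge\sqrt2$. It is $\ppi$-integrable and its sublevel sets are compact in $\cE$. For $a\ge\sqrt2$ the set $\{V>a\}$ consists of two tails, and $\Psi(F)=a^{-2}$ at their inner endpoints. So \eqref{kolm} gives
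\[
\PP^x(V(X_t)>a)\le\ppi(V>a)+1\wedge\big(2\ee^{-\kappa t}V(x)^2a^{-2}\big),
\]
and this is trivial for $a<\sqrt2$. Integration over $a>0$ yields $P_tV\le\int V\dd\ppi+2\sqrt2\,\ee^{-\kappa t/2}V$.

For large $T$ we thus have $P_TV\le V/2+b\one_{\{V\le4b\}}$ with $b=\int V\dd\ppi$. By Theorem \ref{thm:main}, $P_T$ is weakly continuous, Lebesgue-irreducible and aperiodic. Now \textbf{(MT)} gives the total variation bound at multiples of $T$. It extends to all $t$ because $\|P_t(x,\cdot)-\ppi\|_\TV$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate} (ii)]
Choose $t>0$ with $C\ee^{-ct}\le1/8$, let $y\in\cE$ and put $u=F(y)$. By stationarity,
\[
r(y):=\PP^{\ppi}(X_0\le y<X_t)=\PP^{\ppi}(X_t\le y<X_0).
\]
If $u\le1/2$, integrate the assumed bound over $x\le y$. Since $\int_0^u\dd v/\Psi(v)\le2\sqrt{u/(1-u)}$, this gives $r(y)\ge u(1-u)-u/4\ge u(1-u)/2$. If $u>1/2$, integrating over $x>y$ gives the same final bound.

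Between jumps, $X$ can pass between $(-\infty,y]$ and $(y,\infty)$ in at most one direction. Indeed, if $J(y)\ne0$, then $\phi$ has a fixed sign near $y$. If $J(y)=0$, then $\cE=\R$ and $F(y)$ is a rest point of the locally Lipschitz equation in the proof of Theorem \ref{thm:main} (i). So one of the two events defining $r(y)$ requires a jump across $y$. By the compensation formula, $r(y)\le t\int|F(y-z)-F(y)|\Pi(\dd z)$. Hence $h(\Pi)\ge1/(2t)$.
\end{proof}

\section{Outlook}\label{sec:out}

\paragraph{Rough targets and noise of unbounded variation}
The drift \eqref{drift} is defined for some densities that are not locally Lipschitz. We have not treated these when $L$ has unbounded variation. The estimate \eqref{width}, in particular, uses \textbf{(A3)} in full.

\paragraph{Exponential ergodicity}
For compound Poisson noise, Theorem \ref{thm:rate} characterizes exponential convergence in the weighted form \eqref{kolm}. We do not claim that positive conductance is necessary for exponential convergence in total variation, nor that it follows from the abstract hypothesis of \cite[Theorem 2.2]{BL}.

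\paragraph{Higher dimensions}
The dual process and the comparison of solutions depend on the order of the real line. An analogue of Theorem \ref{thm:main} in $\R^d$ would need other arguments.

\end{document}
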